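# Ordered stationarity for the optimal control of the obstacle problem with control bounds

Claude

*Autonomous unpublished manuscript*

We introduce a multiplier system, called ordered stationarity, for the optimal control of the obstacle problem with pointwise control bounds. It always implies Bouligand stationarity, and it can hold where strong stationarity fails. At feasible points with an open inactive set, we prove that it is equivalent to Bouligand stationarity for all objectives if an explicit part of the biactive set has capacity zero. In dimension $d\ge2$, this capacity condition is also necessary.

**Keywords:** obstacle problem, control constraints, B-stationarity, strong stationarity, capacity, Lewy–Stampacchia inequality

**MSC:** 49K20, 49J52, 90C33

## 1 Introduction

Our subject is the control-constrained problem

$$
\begin{aligned}
\text{minimize}\quad & J(y,u)\\
\text{w.r.t.}\quad & (y,u,\lambda)\in H_0^1(\Omega)\times L^2(\Omega)\times H^{-1}(\Omega)\\
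\text{such that}\quad & -\Delta y+\lambda=u+f,\\
& y\ge0,\quad \lambda\le0,\quad \langle\lambda,y\rangle=0,\\
& u\in U_{\rm ad}:=\{u\in L^2(\Omega)\mid u_a\le u\le u_b\text{ a.e.}\}.
\end{aligned}\tag{1.1}
$$

The set $\Omega\subset\mathbb R^d$ is bounded and open, $f\in H^{-1}(\Omega)$, and $J$ is of class $C^1$ on $H_0^1(\Omega)\times L^2(\Omega)$. The bounds $u_a,u_b$ are measurable and may be infinite. They may agree on part of $\Omega$, so controls acting on a subset are included.

A feasible point is B(ouligand)-stationary if no feasible direction gives first-order descent. Nothing stronger can be said about a local minimizer in terms of the derivative of $J$ alone, see Lemma 2.1. The best possible multiplier system is therefore one that is equivalent to B-stationarity.

For $U_{\rm ad}=L^2(\Omega)$, strong stationarity is such a system [Mignot, 1976; Mignot, Puel, 1984]. This was extended in [G. Wachsmuth, 2014] to objectives with a Tikhonov term and bounds satisfying $u_a\le0<u_b$, in our sign convention. Examples in that paper show that strong stationarity can fail if either inequality is dropped. Weaker systems for constrained controls are studied in [Barbu, 1984; Schiela, D. Wachsmuth, 2013; G. Wachsmuth, 2016; Rauls, G. Wachsmuth, 2018].

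Our starting point is the comparison in [Harder, G. Wachsmuth, 2017]. Each system treated there consists of the equations

$$
J_y(\bar y,\bar u)+\nu-\Delta p=0,\qquad J_u(\bar y,\bar u)+\mu-p=0,\tag{1.2}
$$

the inclusion $\mu\in\mathcal N_{U_{\rm ad}}(\bar u)$, and a separate condition on $(\nu,p)$. The systems below strong stationarity all admit descent directions. For instance, let $f=0$, $U_{\rm ad}=L^2(\Omega)$ and $J=-\int_\Omega y\,dx$. Then $\bar u=0$ is M-stationary with $p=0$ and $\nu=1$, although $J$ decreases along positive controls. So strong stationarity is not necessary, and the weaker systems do not imply B-stationarity.

We obtain a system between the two by coupling the sign conditions on $p$ and $\mu$. Let $\mathcal K$ be the critical cone and $\mathcal A_s$ the strictly active set. Let $\Pi v$ be the function that equals $v$ on the active set and is harmonic in the inactive set. We call $\bar u$ *ordered stationary*, or *O-stationary*, if (1.2) has a solution with

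$$
\begin{aligned}
&\nu\in\mathcal K^\circ, && p=0\ \text{ q.e. on }\mathcal A_s,\\
&\mu\le0\ \text{ a.e. on }\{\bar u<u_b\},\qquad && \mu\ge\Pi(p^+)\ \text{ a.e. on }\{\bar u>u_a\}.
\end{aligned}\tag{1.3}
$$

Strong stationarity is the case $\Pi(p^+)=0$. In (1.3), the adjoint state may have the wrong sign on the biactive set, provided that the multiplier of the control constraint compensates for this.

O-stationarity always implies B-stationarity and M-stationarity (Theorems 5.2 and 5.9). Our other results assume that the inactive set is open. This holds, for example, if $d\le3$ and $f\in L^2(\Omega)$, or if $f,u_a,u_b$ are bounded. Under this assumption we define two subsets $\mathcal B_1\subset\mathcal B_0$ of the biactive set, which do not depend on $J$, and prove the following.

- If $\operatorname{cap}(\mathcal B_1)=0$, then O-stationarity is equivalent to B-stationarity (Theorem 5.4). This is automatic for controls that act on an arbitrary measurable set and are bounded only from below.
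- If $d\ge2$ and $\operatorname{cap}(\mathcal B_1)>0$, the equivalence fails for some objective (Theorem 5.7).
- For objectives with a Tikhonov term and continuous bounds $u_a<u_b$ with $u_b\ge0$, the equivalence needs no capacity condition (Theorem 5.6).
- If $d\ge2$ and a slightly stronger capacity condition holds, the equivalence extends to finitely many additional integral inequalities with a Slater point. This is false for $d=1$ (Theorem 5.8).
- Strong stationarity is equivalent to B-stationarity for all objectives if and only if $\operatorname{cap}(\mathcal B_0)=0$ (Theorem 5.10).

Several ingredients come from earlier work. Multipliers on branches belong to the local decomposition approach [Luo, Pang, Ralph, 1996], and were used in Lebesgue spaces in [Harder, G. Wachsmuth, 2021]. Comparing two complementary branches is the idea behind the $\mathcal Q$-stationarity of [Benko, Gfrerer, 2017]. Unique continuation and observability serve as constraint qualifications for other problems in [Vexler, 2026; Clason, Domínguez Corella, Jauhiainen, 2026]. Lemmas 3.4 and 3.5 are versions of the inequality of [Lewy, Stampacchia, 1970] and of the $L^1$-contraction principle of [Brezis, Strauss, 1973].

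Section 2 sets up the linearized problem. Section 3 supplies the potential theory, and Section 4 constructs multipliers on branches. The main results are proved in Section 5.

## 2 Notation and preliminaries

We write $(\cdot,\cdot)$ for the inner product of $L^2(\Omega)$, $\langle\cdot,\cdot\rangle$ for the duality pairing, and $a(v,w):=\int_\Omega\nabla v\cdot\nabla w\,dx$. The symbol $\|\cdot\|$ denotes the norm induced by $a$, or its dual norm. Polar cones and annihilators are denoted by $C^\circ$ and $C^\perp$, and $v^\pm:=\max(\pm v,0)$.

**Capacity theory.** Functions in $H_0^1(\Omega)$ are identified with quasi-continuous Borel representatives. Relations between sets defined through such functions hold up to capacity zero. For quasi-open $O$, the space $H_0^1(O)$ consists of the functions in $H_0^1(\Omega)$ that vanish quasi-everywhere (q.e.) outside $O$. We use the following facts from [Harder, G. Wachsmuth, 2017, Lemmas 3.4–3.7].

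- **(C1)** A function in $H_0^1(\Omega)$ that is non-negative a.e. is non-negative q.e. Convergent sequences in $H_0^1(\Omega)$ have q.e. convergent subsequences.
- **(C2)** A non-negative $\rho\in H^{-1}(\Omega)$ is a Radon measure that vanishes on sets of capacity zero, and $\langle\rho,v\rangle=\int v\,d\rho$.
- **(C3)** Every quasi-open set has the form $\{v>0\}$ with $0\le v\in H_0^1(\Omega)$.
- **(C4)** For $\rho$ as in (C2), there is a quasi-closed set $\operatorname{f-supp}(\rho)$, the fine support, such that $v\in H_0^1(\Omega)$ vanishes $\rho$-a.e. if and only if it vanishes q.e. on $\operatorname{f-supp}(\rho)$.

For a measurable set $E$, we abbreviate $\operatorname{f-supp}(E):=\operatorname{f-supp}(\chi_E)$. By (C3) and (C4), this set increases with $E$.

**The linearized problem.** Fix a feasible point $(\bar y,\bar u,\bar\lambda)$ and put $g:=J_y(\bar y,\bar u)$ and $q:=J_u(\bar y,\bar u)$. The inactive, active, strictly active and biactive sets are

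$$
\mathcal I:=\{\bar y>0\},\quad \mathcal A:=\Omega\setminus\mathcal I,\quad \mathcal A_s:=\operatorname{f-supp}(-\bar\lambda),\quad \mathcal B:=\mathcal A\setminus\mathcal A_s .
$$

We set

$$
V:=H_0^1(\Omega\setminus\mathcal A_s),\qquad V_0:=H_0^1(\mathcal I),\qquad \mathcal K:=\{v\in V\mid v\ge0\text{ q.e. on }\mathcal A\}.
$$

The control-to-state map $S:H^{-1}(\Omega)\to H_0^1(\Omega)$ is $1$-Lipschitz and directionally differentiable [Mignot, 1976]. Its derivative $z=S'h$ at $\bar u$ in direction $h$ is the unique solution of

$$
z\in\mathcal K,\qquad \xi:=h+\Delta z\in\mathcal K^\circ,\qquad\langle\xi,z\rangle=0,\tag{2.1}
$$

see [Harder, G. Wachsmuth, 2017, Lemma 3.11] for the form of $\mathcal K$. For any pair $(z,h)$, we call $\xi=h+\Delta z$ its *contact force*.

The control can be raised on $\Omega_+:=\{\bar u<u_b\}$ and lowered on $\Omega_-:=\{\bar u>u_a\}$. It is free on $\Omega_f:=\Omega_+\cap\Omega_-$. The tangent and normal cones to $U_{\rm ad}$ at $\bar u$ are

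$$
\begin{aligned}
\mathcal T&=\{h\in L^2(\Omega)\mid h^+=0\text{ a.e. outside }\Omega_+,\ h^-=0\text{ a.e. outside }\Omega_-\},\\
\mathcal N&=\{\mu\in L^2(\Omega)\mid \mu\le0\text{ a.e. on }\Omega_+,\ \mu\ge0\text{ a.e. on }\Omega_-\}.
\end{aligned}
$$

The point $\bar u$ is *B-stationary* if

$$
\langle g,z\rangle+(q,h)\ge0\qquad\forall (z,h)\in\mathcal C:=\{(S'h,h)\mid h\in\mathcal T\}.\tag{2.2}
$$

The following lemma is a standard observation.

**Lemma 2.1.** Local minimizers are B-stationary. Conversely, let $(g,q)\in H^{-1}(\Omega)\times L^2(\Omega)$ satisfy (2.2). Then there is a convex $C^1$ objective with derivative $(g,q)$ at $(\bar y,\bar u)$ for which $\bar u$ is the unique global minimizer.

*Proof.* The first claim follows from the chain rule and the continuity of $S'$.

The difference quotients of $S$ are equi-Lipschitz, so they converge uniformly on compact subsets of $H^{-1}(\Omega)$. The unit ball of $L^2(\Omega)$ is such a subset. Hence there is a continuous non-decreasing $\omega$ with $\omega(0)=0$ and

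$$
|\langle g,S(\bar u+h)-\bar y-S'h\rangle|<\omega(\|h\|_{L^2})\,\|h\|_{L^2}\qquad\forall h\ne0 .
$$

The objective $\langle g,y\rangle+(q,u)+\int_0^{2\|u-\bar u\|_{L^2}}\omega(t)\,dt$ has the required properties. ∎

**Multipliers.** By (1.2), the adjoint state $p$ determines $\nu=\Delta p-g$ and $\mu=p-q$. We call $p$ a *weak multiplier* if $p\in V$, $\nu\in V_0^\perp$ and $\mu\in\mathcal N$. It is a *strong multiplier* if, in addition, $\nu\in\mathcal K^\circ$ and $p\le0$ q.e. on $\mathcal A$. Weak and strong stationarity mean that such a multiplier exists. Indices on $p$ are inherited by $\nu$ and $\mu$.

## 3 Tools from potential theory

### 3.1 Potentials on quasi-open sets

For quasi-open $O$ and $m\in H^{-1}(\Omega)$, define $L_Om\in H_0^1(O)$ by $a(L_Om,v)=\langle m,v\rangle$ for all $v\in H_0^1(O)$. We write $L_V$ when $O=\Omega\setminus\mathcal A_s$. Testing with positive and negative parts shows that $0\le L_Om\le L_\Omega m$ for $m\ge0$. Moreover,

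$$
\|L_\Omega m\|_{L^\infty}\le C\,\|m\|_{L^{d+1}},\tag{3.1}
$$

see [Gilbarg, Trudinger, 2001, Theorem 8.16]. For $v,w\in H_0^1(\Omega)$ and $n>0$, we also have

$$
a\big(v,(w-nv)^+\big)=\tfrac1n\Big(a\big(w,(w-nv)^+\big)-\|(w-nv)^+\|^2\Big)\le\tfrac1{4n}\|w\|^2.\tag{3.2}
$$

Facts like those in the next lemma are known from the theory of relaxed Dirichlet problems, cf. [Dal Maso, Garroni, 1994; Rauls, G. Wachsmuth, 2018].

**Lemma 3.1.** Let $O$ be quasi-open, $0\le m\in L^2(\Omega)$, $\zeta:=L_Om$ and $Z:=\{\zeta>0\}$.

(a) The functional $m+\Delta\zeta$ is a non-negative measure that vanishes on $O$.

(b) The map $v\mapsto\chi_Zv$ is an orthogonal projection in $H_0^1(O)$, and $m=0$ a.e. on $O\setminus Z$.

(c) If $m=1$, then $Z=O$.

*Proof.* For $0\le v\in H_0^1(\Omega)$, put $v_n:=\min(v,n\zeta)\in H_0^1(O)$. Then $v-v_n=(v-n\zeta)^+$.

(a) By (3.2), $a(\zeta,v)\le(m,v_n)+\|v\|^2/(4n)\le (m,v)+\|v\|^2/(4n)$. So $m+\Delta\zeta\ge0$. This measure annihilates $H_0^1(O)$, and hence vanishes on $O$ by (C3).

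(b) Let $0\le v\in H_0^1(O)$. Then $a(v_n,v-v_n)=n\,a(\zeta,v-v_n)=n\,(m,v-v_n)\ge0$, which gives $\|v_n\|\le\|v\|$. Since $v_n\to\chi_Zv$ pointwise, Mazur's lemma and (C1) show that $\chi_Zv$ is a quasi-continuous element of $H_0^1(O)$.

Functions supported in disjoint sets have orthogonal gradients, so the projection is orthogonal. In particular, $(m,(1-\chi_Z)v)=a(\zeta,(1-\chi_Z)v)=0$. Choosing $v$ with $\{v>0\}=O$ finishes (b).

(c) For this $v$, the function $(1-\chi_Z)v$ vanishes a.e., and hence q.e. ∎

### 3.2 Harmonic extension into the inactive set

Let $\Pi$ be the projection of $H_0^1(\Omega)$ onto the $a$-orthogonal complement of $V_0$. Then $\Pi v=v$ q.e. on $\mathcal A$, and $\Pi v$ depends only on these values. If $v\ge0$ q.e. on $\mathcal A$, testing with $(\Pi v)^-\in V_0$ gives $\Pi v\ge0$.

For $0\le k\in L^2(\Omega)$, the *balayage* $\rho_k:=k+\Delta L_{\mathcal I}k$ is a non-negative measure concentrated on $\mathcal A$, by Lemma 3.1(a). It satisfies

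$$
\langle\rho_k,v\rangle=(k,\Pi v)\qquad\forall v\in H_0^1(\Omega).\tag{3.3}
$$

**Assumption 3.2.** The inactive set $\mathcal I$ is open, up to a set of capacity zero.

Under this assumption we fix an open representative of $\mathcal I$. The assumption always holds for $d=1$. It also holds if $\bar u+f\in L^s(\Omega)$ with $s\ge2$ and $s>d/2$. Indeed, $\bar y=L_\Omega(\bar u+f)+L_\Omega(-\bar\lambda)$ is then the sum of a continuous and a superharmonic function, so it is lower semicontinuous.

**Lemma 3.3.** Let Assumption 3.2 hold, and let $\mathcal I'$ be a union of connected components of $\mathcal I$. For $v\in H_0^1(\Omega)$,

$$
\Pi v=0\text{ a.e. on }\mathcal I'\quad\Longleftrightarrow\quad v=0\text{ q.e. on }\mathcal A\cap\operatorname{f-supp}(\mathcal I').
$$

*Proof.* The implication "⇒" follows from (C4).

For "⇐", put $k:=\chi_{\mathcal I'}$ and choose $w\ge0$ with $\{w>0\}=\Omega\setminus\operatorname{f-supp}(\mathcal I')$. Then $w$ vanishes a.e. on $\mathcal I'$, whereas $L_{\mathcal I}k$ vanishes a.e. outside $\mathcal I'$. Hence $\langle\rho_k,w\rangle=(k,w)-a(L_{\mathcal I}k,w)=0$. So $\rho_k$ is concentrated on $\mathcal A\cap\operatorname{f-supp}(\mathcal I')$. By (3.3),

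$$
\int_{\mathcal I'}|\Pi v|\,dx\le(k,\Pi|v|)=\int|v|\,d\rho_k=0. \qquad ∎
$$

### 3.3 Two inequalities for contact forces

Neither lemma in this subsection needs Assumption 3.2. The first bounds the contact force by the balayage of the downward load.

**Lemma 3.4.** Let $h\in L^2(\Omega)$, $z=S'h$ and $\xi=h+\Delta z$. Then

$$
\langle\xi,e\rangle+(h^-,e)\ge0\qquad\text{for all }e\in V\text{ with }e=\Pi e\ge0.\tag{3.4}
$$

*Proof.* Put $v:=\Pi z$ and $r:=\Pi\big((e-nv)^+\big)$, so that $0\le r\le e$. On $\mathcal A$ we have $e-r=\min(e,nz)$. Thus both $e-r$ and $nz-(e-r)$ lie in $\mathcal K$, and (2.1) yields $\langle\xi,e-r\rangle=0$. Since $\Pi$ is self-adjoint, (3.2) gives

$$
\langle\xi,e\rangle=(h,r)-a(z,r)=(h,r)-a\big(v,(e-nv)^+\big)\ge-(h^-,e)-\tfrac1{4n}\|e\|^2 .
$$

Let $n\to\infty$. ∎

Now let $O\subset\Omega\setminus\mathcal A_s$ be quasi-open. We call $(z,h)\in\mathcal K\times L^2(\Omega)$ a *solution in $O$* if its contact force satisfies

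$$
\langle\xi,w\rangle\le0\qquad\text{for all }w\in H_0^1(O)\text{ with }z+w\in\mathcal K .
$$

Every element of $\mathcal C$ is a solution in $O$. For a solution in $O$ and $0\le w\in H_0^1(O)$, we have $\langle\xi,w\rangle\le0$. Equality holds if $w\le Cz$ q.e. on $\mathcal A$ for some constant $C$.

**Lemma 3.5.** Let $(z_1,h_1)$ and $(z_2,h_2)$ be solutions in $O$, and put $v:=z_1-z_2$. Let $0\le\phi\in H_0^1(\Omega)\cap L^\infty(\Omega)$ satisfy $\phi v=0$ q.e. outside $O$. Then, for all $\psi\in H_0^1(O)$ with $|\psi|\le\phi$,

$$
|\langle\xi_1-\xi_2,\psi\rangle|\le(|h_1-h_2|,\phi)+\langle\Delta\phi,|v|\rangle .
$$

*Proof.* Put $s:=\max(-1,\min(v/\varepsilon,1))$. The functions $(\phi-\psi)s^+$ and $(\phi+\psi)s^-$ are non-negative elements of $H_0^1(O)$. On $\mathcal A$, they are bounded by multiples of $z_1$ and $z_2$, respectively. Therefore

$$
\langle\xi_1-\xi_2,(\phi-\psi)s^+\rangle\ge0\ge\langle\xi_1-\xi_2,(\phi+\psi)s^-\rangle .
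$$

For $w:=\psi+(\phi-\psi)s^+-(\phi+\psi)s^-=\phi s+\psi(1-|s|)$, it follows that

$$
\langle\xi_1-\xi_2,\psi\rangle\le\langle\xi_1-\xi_2,w\rangle=(h_1-h_2,w)-a(v,w).
$$

We have $|w|\le\phi$. Since $(\phi-\psi\operatorname{sgn}v)\nabla v\cdot\nabla s\ge0$, we also have

$$
\nabla v\cdot\nabla w\ge s\,\nabla v\cdot\nabla\phi+(1-|s|)\,\nabla v\cdot\nabla\psi .
$$

As $\varepsilon\to0$, the right-hand side tends to $\nabla|v|\cdot\nabla\phi$ in $L^1(\Omega)$. Applying the resulting bound to $\pm\psi$ proves the claim. ∎

## 4 Multipliers on branches

A subset $F$ of the biactive set defines a branch of (2.1), on which the state keeps contact on $F$ and may lift off elsewhere. Each branch has a multiplier, and this needs no constraint qualification.

**Lemma 4.1.** Let $U\subset L^2(\Omega)$ be closed and convex with $\bar u\in U$. Suppose that (2.2) holds with the tangent cone $\mathcal T_U(\bar u)$ in place of $\mathcal T$. For every Borel set $F\subset\mathcal B$, there is $p\in V$ with $\|p\|\le\|g\|$ such that

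$$
p-q\in\mathcal N_U(\bar u),\qquad p\le0\text{ q.e. on }F,\qquad \nu=\Delta p-g\in\mathcal K_F^\circ\subset V_0^\perp ,
$$

where $\mathcal K_F:=\{v\in\mathcal K\mid v=0\text{ q.e. on }F\}$.

*Proof.* Let $M$ be the closed convex cone $\{v\in V\mid v\ge0\text{ q.e. on }F\}$. It contains $\mathcal K$ and $-\mathcal K_F$. Hence $z=S'(-\Delta z+\xi)$ for all $z\in\mathcal K_F$ and $\xi\in M^\circ$. For $r\in H^{-1}(\Omega)$, define

$$
\Psi(r):=\inf\big\{\langle g,z\rangle+(q,h)+\|g\|\,\|r-h-\Delta z+\xi\|\ \big|\ h\in\mathcal T_U(\bar u),\ z\in\mathcal K_F,\ \xi\in M^\circ\big\}.
$$

B-stationarity and the Lipschitz continuity of $S'$ give $\Psi(0)=0$. Thus $\Psi$ is sublinear, with $|\Psi(r)|\le\|g\|\|r\|$.

By the Hahn–Banach theorem, there is $p\in H_0^1(\Omega)$ with $\langle r,p\rangle\le\Psi(r)$ for all $r$. In particular, $\|p\|\le\|g\|$. Taking $r=h$ gives $(p-q,h)\le0$. Taking $r=\Delta z-\xi$ gives $\langle\nu,z\rangle\le\langle\xi,p\rangle$. So $\nu\in\mathcal K_F^\circ$ and $-p\in M^{\circ\circ}=M$. ∎

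## 5 Ordered stationarity for (1.1)

### 5.1 Definition and sufficiency

**Definition 5.1.** A weak multiplier $p$ is an *O-multiplier* if

$$
\nu\in\mathcal K^\circ\qquad\text{and}\qquad\mu\ge\Pi(p^+)\ \text{ a.e. on }\Omega_-.\tag{5.1}
$$

The point $\bar u$ is *O-stationary* if an O-multiplier exists.

This is system (1.3). The O-multipliers form a convex set, which contains all strong multipliers. If $p$ is an O-multiplier, then $p-\Pi(p^+)\le p$ is an ordered pair of weak multipliers. Each of the two satisfies one of the two sign conditions of strong stationarity, which explains the name.

We relax the linearized problem by replacing complementarity with (3.4):

$$
\mathcal D:=\{(z,h)\in\mathcal K\times\mathcal T\mid \xi=h+\Delta z\text{ belongs to }\mathcal K^\circ\text{ and satisfies (3.4)}\}.
$$

Lemma 3.4 says that $\mathcal C\subset\mathcal D$.

**Theorem 5.2.** If $\bar u$ is O-stationary, then $\langle g,z\rangle+(q,h)\ge0$ for all $(z,h)\in\mathcal D$. In particular, $\bar u$ is B-stationary.

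*Proof.* Let $p$ be an O-multiplier and $e:=\Pi(p^+)$. By (1.2),

$$
\langle g,z\rangle+(q,h)=-\langle\nu,z\rangle+\langle\xi,p\rangle-(\mu,h).
$$

The first term is non-negative. Since $e-p\in\mathcal K$, the second is at least $\langle\xi,e\rangle$. The third is at least $(\mu,h^-)\ge(e,h^-)$. Now apply (3.4). ∎

### 5.2 Necessity

Let Assumption 3.2 hold. Denote by $\mathcal I_f$ and $\mathcal I_-$ the unions of those components of $\mathcal I$ that meet $\Omega_f$ and $\Omega_-$, respectively, in positive measure. Define

$$
\begin{aligned}
\mathcal R&:=\operatorname{f-supp}(\Omega_f\cup\mathcal I_f), & \mathcal L&:=\{L_V\chi_{\Omega_+}>0\},\\
\mathcal B_0&:=\mathcal B\setminus\mathcal R, & \mathcal B_1&:=\mathcal B_0\cap\operatorname{f-supp}(\mathcal I_-)\cap\mathcal L .
\end{aligned}\tag{5.2}
$$

We think of $\mathcal R$ as the region reached by the free controls, and of $\mathcal L$ as the region that can be lifted. The points of $\mathcal B_1$ are out of reach of the free controls, yet they can be lifted and can also be pulled down from a distance.

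The components of $\mathcal I$ enter through unique continuation. A function $e=\Pi e$ is harmonic, and thus real analytic, in $\mathcal I$. If it vanishes on a subset of positive measure of a component, it vanishes on that component. Together with (C4), this gives

$$
e=\Pi e,\quad e=0\text{ a.e. on }\Omega_f\qquad\Longrightarrow\qquad e=0\text{ q.e. on }\mathcal R .\tag{5.3}
$$

**Lemma 5.3.** Let Assumption 3.2 hold and let $\bar u$ be B-stationary. There are weak multipliers $p_1,p_2$ with $\nu_1\in\mathcal K^\circ$ and $p_2\le0$ q.e. on $\mathcal A$. They satisfy

$$
p_1\le0\ \text{ q.e. on }\mathcal A\cap\mathcal R,\qquad \mu_1\ge\Pi(p_1^+)\ \text{ a.e. on }\Omega_-\cap(\mathcal A\cup\mathcal I_f).
$$

*Proof.* Apply Lemma 4.1 with $F=\emptyset$ and with $F=\mathcal B$, and put $e:=p_1-p_2=\mu_1-\mu_2$. Since $\Delta e=\nu_1-\nu_2\in V_0^\perp$, we have $e=\Pi e$. Both $\mu_i$ vanish on $\Omega_f$, so $e=0$ q.e. on $\mathcal R$ by (5.3).

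On $\mathcal A$ we have $p_1\le e$, which proves the first assertion. Lemma 3.3 then gives $\Pi(p_1^+)=0$ on $\mathcal I_f$. Finally, both $\mu_i$ are non-negative on $\Omega_-$. So on $\Omega_-\cap\mathcal A$,

$$
\Pi(p_1^+)=p_1^+\le(\mu_1-\mu_2)^+\le\mu_1 . \qquad ∎
$$

**Theorem 5.4.** Let Assumption 3.2 hold and suppose that $\operatorname{cap}(\mathcal B_1)=0$. Then $\bar u$ is B-stationary if and only if it is O-stationary. In particular, if $\bar u$ is a local minimizer, it is O-stationary.

*Proof.* By Theorem 5.2, only one implication remains. Let $\bar u$ be B-stationary and take $p_1,p_2$ from Lemma 5.3. We will use $p_1$ on $\mathcal L$ and a correction of $p_2$ elsewhere.

Put $s:=S'\nu_2$ and $p_3:=p_2+s$. By (2.1), $\nu_3=\nu_2+\Delta s\in\mathcal K^\circ$. Since $\nu_2,\nu_3\in V_0^\perp$ and $s\in\mathcal K$, we have $s=\Pi s\ge0$. Moreover, $p_3^+\le s$ on $\mathcal A$. Therefore

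$$
\mu_3=\mu_2+s\ge s\ge\Pi(p_3^+)\qquad\text{a.e. on }\Omega_-.\tag{5.4}
$$

By Lemma 3.1(b), $Qv:=\chi_{\mathcal L}v$ is an orthogonal projection in $V$, and $\Omega_+\setminus\mathcal L\subset\mathcal A_s$ up to a null set. Both $Q$ and $1-Q$ preserve $\mathcal K$ and $V_0$. In particular, $Q$ commutes with $\Pi$ on $V$. We claim that

$$
p:=Qp_1+(1-Q)p_3
$$

is an O-multiplier. For $v\in\mathcal K$,

$$
\langle\nu,v\rangle=\langle\nu_1,Qv\rangle+\langle\nu_3,(1-Q)v\rangle\le0 .
$$

We have $\mu=\mu_1$ on $\mathcal L$, and $\mu=\mu_2+s$ outside $\mathcal L$. Since $s=0$ on $\mathcal A_s$, it follows that $\mu\le0$ on $\Omega_+$.

It remains to compare $\mu$ with $\Pi(p^+)=Q\Pi(p_1^+)+(1-Q)\Pi(p_3^+)$ on $\Omega_-$. Outside $\mathcal L$ we use (5.4), and on $\mathcal L\cap\mathcal A$ we use Lemma 5.3.

For the remaining set $\Omega_-\cap\mathcal L\cap\mathcal I$, note that $Qp_1^+$ vanishes on $\mathcal A_s$, on $\mathcal A\cap\mathcal R$ and outside $\mathcal L$. Since $\operatorname{cap}(\mathcal B_1)=0$, it vanishes q.e. on $\mathcal A\cap\operatorname{f-supp}(\mathcal I_-)$. Lemma 3.3 gives $Q\Pi(p_1^+)=0$ on $\mathcal I_-$, and $\mathcal I_-$ contains $\Omega_-\cap\mathcal I$ up to a null set. As $\mu_1\ge0$ on $\Omega_-$, the proof is complete. ∎

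If $\mathcal I_-=\mathcal I_f$, then $\mathcal B_1=\emptyset$. This gives conditions that involve no capacity.

**Corollary 5.5.** Under Assumption 3.2, B-stationarity and O-stationarity are equivalent in each of the following cases.

(a) $u_b=+\infty$ a.e. on $\{u_a<u_b\}$.

(b) On every component of $\mathcal I$, either $\bar u=u_a$ a.e., or $u_a<\bar u<u_b$ on a set of positive measure.

For the usual tracking-type objectives, a condition on the data suffices.

**Theorem 5.6.** Let $J(y,u)=J_0(y)+\frac\alpha2\|u\|_{L^2}^2$ with $\alpha>0$. Let $u_a,u_b:\Omega\to[-\infty,\infty]$ be continuous, with $u_a<u_b$ and $u_b\ge0$. Under Assumption 3.2, $\bar u$ is B-stationary if and only if it is O-stationary.

*Proof.* Let $\bar u$ be B-stationary and take $p_1,p_2$ from Lemma 5.3, so that $p_i=\alpha\bar u+\mu_i$. By that lemma and Theorem 5.2, it suffices to show that $\mu_1\ge\Pi(p_1^+)$ on each component $G\subset\mathcal I_-\setminus\mathcal I_f$.

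Almost everywhere in $G$, either $\bar u=u_a$ and $p_1\le\alpha u_a$, or $\bar u=u_b$ and $p_1\ge\alpha u_b$. Every point of $G$ has a ball around it on which $u_a<c_1<c_2<u_b$ for some constants $c_1,c_2$. On this ball, $p_1/\alpha$ omits the interval $(c_1,c_2)$. Its truncation to $[c_1,c_2]$ therefore has zero gradient, and only one of the two alternatives occurs on the ball.

Since $G$ is connected and meets $\Omega_-$, we obtain $\bar u=u_b\ge0$ on $G$. Hence $p_1,p_2\ge0$ a.e. on $G$, and by (C4) also q.e. on $\operatorname{f-supp}(G)$. On $\mathcal A\cap\operatorname{f-supp}(G)$, this gives $p_2=0$ and $p_1^+=p_1-p_2$. By Lemma 3.3,

$$
\Pi(p_1^+)=\Pi(p_1-p_2)=\mu_1-\mu_2\le\mu_1\qquad\text{a.e. on }G. \qquad ∎
$$

### 5.3 Sharpness of the capacity condition

We now prove the converse of Theorem 5.4. In $\mathcal D$, the contact force can be switched off on any subset of a suitable piece of $\mathcal B_1$, without changing the control. The contact forces of $\mathcal C$ cannot oscillate in this way, because they depend compactly on distant data.

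**Theorem 5.7.** Let $d\ge2$, let Assumption 3.2 hold, and suppose that $\operatorname{cap}(\mathcal B_1)>0$. Then there is a convex $C^1$ objective for which $\bar u$ is the unique global minimizer of (1.1), but is not O-stationary.

*Proof.* By Lemma 2.1 and Theorem 5.2, it suffices to find a continuous linear functional on $H_0^1(\Omega)\times L^2(\Omega)$ that is non-negative on $\mathcal C$ and negative somewhere on $\mathcal D$.

*Step 1: Weighted functionals.* Put

$$
O:=\Omega\setminus(\mathcal A_s\cup\mathcal R),\qquad\tau:=L_O1,\qquad\sigma:=1+\Delta\tau .
$$

By (3.1) and Lemma 3.1, $\tau$ is bounded, $\{\tau>0\}=O$, and $\sigma$ is a non-negative measure with $\sigma(O)=0$.

By (C4), $\tau=0$ a.e. on $\Omega_f\cup\mathcal I_f$. The open set $\mathcal I\setminus\mathcal I_f$ meets $\Omega_f\cup\mathcal I_f$ in a null set, so it lies in $O$ by (C3) and (C4). Thus the restriction of $\sigma$ to $\mathcal I$ is Lebesgue measure on $\mathcal I_f$, and

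$$
\langle\Delta\tau,|v|\rangle\le\int_{\mathcal A}|v|\,d\sigma-\int_O|v|\,dx\qquad\forall v\in H_0^1(\Omega).\tag{5.5}
$$

For continuous $\eta:\Omega\to[0,1]$, define the continuous linear functional

$$
\ell_\eta(z,h):=\int_\Omega\eta\,(\chi_{\Omega_+}-\chi_{\Omega_-})\,h\,\tau\,dx+\int_{\mathcal A}\eta\,z\,d\sigma .
$$

For $(z,h)\in\mathcal K\times\mathcal T$, it equals $(\eta|h|,\tau)+\int_{\mathcal A}\eta|z|\,d\sigma$. We write $\ell_1$ when $\eta\equiv1$.

*Step 2: A family of points in $\mathcal D$.* Let $k$ be the characteristic function of $\Omega_-\cap(\mathcal I\setminus\mathcal I_f)$, and put $\rho:=\rho_k$. Consider $v_0:=\min(\tau,L_V\chi_{\Omega_+})$. It vanishes on $\mathcal R$ and is positive on $\mathcal B_1$.

By Lemma 3.3, $\Pi v_0$ vanishes on $\mathcal I_f$ but not on all of $\mathcal I_-$. By the strong maximum principle, it is positive on some component of $\mathcal I_-\setminus\mathcal I_f$. Hence $\int v_0\,d\rho=(k,\Pi v_0)>0$.

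So there are $\delta>0$ and a compact set $F\subset\mathcal A\cap\{v_0\ge2\delta\}$ with $\rho(F)>0$. Passing to a piece of small diameter and using (3.1), we may assume that $L_V\chi_F\le\delta$. Define

$$
m:=\chi_{\Omega_+\setminus F},\qquad\zeta:=L_Vm,\qquad t:=\|L_Vk\|_{L^\infty}/\delta,\qquad h_0:=tm-k .
$$

Then $\zeta\ge\delta$ q.e. on $F$. Since $mk=0$ a.e., we have $h_0\in\mathcal T$ and $h_0^-=k$. Moreover, $h_0=0$ on $F$.

For a Borel set $E\subset F$, put $P_E:=L_V(\chi_E\rho)$. Then

$$
0\le P_E\le L_V\rho=L_Vk-L_{\mathcal I}k\le t\delta ,
$$

so $P_E\le t\zeta$ q.e. on $F$. For $w:=(P_E-t\zeta)^+\in V$, this implies $\|w\|^2=\int_Ew\,d\rho-t(m,w)\le0$. Thus $P_E\le t\zeta$ q.e. in $\Omega$. The function

$$
z_E:=t\zeta-P_E-L_{\mathcal I}k
$$

therefore belongs to $\mathcal K$ and satisfies $0\le z_E\le t\zeta$ q.e. on $\mathcal A$. The contact force $\xi_E=h_0+\Delta z_E$ is given by

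$$
\langle\xi_E,v\rangle=-\int_{\Omega\setminus E}v\,d\rho\qquad\forall v\in V.\tag{5.6}
$$

Hence $\xi_E\in\mathcal K^\circ$, and (3.4) follows from (3.3). So $(z_E,h_0)\in\mathcal D$ for every $E$.

*Step 3: Choice of constants.* Put $c:=\int_F\tau\,d\rho>0$. We have $F\subset O$, so $\sigma(F)=0$, and $h_0=0$ on $F$. By dominated convergence, there is $\eta\in C_c^\infty(\Omega)$ with $0\le\eta\le1$, with $\eta=1$ on an open set $W\supset F$, and with $\ell_\eta(t\zeta,h_0)<c/16$. Choose $\varepsilon>0$ with $2\varepsilon\,\ell_1(t\zeta,h_0)<c/16$. Then

$$
(\ell_\eta+2\varepsilon\ell_1)(z_E,h_0)<c/8\qquad\text{for all Borel sets }E\subset F.\tag{5.7}
$$

Fix $\phi\in C_c^\infty(W)$ with $0\le\phi\le1$ and $\phi=1$ on $F$. For $r\in C_c^\infty(\Omega)$ with $|r|\le1$, put $\psi_r:=r\phi\tau\in H_0^1(O)$.

*Step 4: Removing the data near $F$.* Given $(z,h)\in\mathcal C$, put $\hat h:=(1-\eta)h$. Let $\hat z$ minimize $\frac12\|v\|^2-(\hat h,v)$ over the non-empty closed convex set

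$$
\mathcal K\cap\big((1-\eta)z+H_0^1(O)\big).
$$

Then $(\hat z,\hat h)$ is a solution in $O$, and it depends positively homogeneously on $(z,h)$. Denote its contact force by $\hat\xi$. Outside $O$ we have $\hat z=(1-\eta)z$. In particular, $\hat z=0$ q.e. on $W\setminus O$.

Apply Lemma 3.5 with the weight $\tau$, first to $(z,h)$ and $(\hat z,\hat h)$, and then to $(\hat z,\hat h)$ and $(0,0)$ with $\psi=0$. By (5.5) and $\sigma(O)=0$, we obtain

$$
|\langle\xi-\hat\xi,\psi_r\rangle|\le\ell_\eta(z,h),\qquad\|\hat z\|_{L^1(W)}\le\ell_1(z,h).\tag{5.8}
$$

*Step 5: Compactness.* Since $\hat h=0$ in $W$ and $\hat z=0$ on $W\setminus O$, we may also apply Lemma 3.5 to $(\hat z,\hat h)$ and $(0,0)$ with any non-negative weight in $C_c^\infty(W)$. This shows that $|\hat z|$ is subharmonic in $W$.

The mean value and Caccioppoli inequalities now bound $\hat z$ in $H^1_{\rm loc}(W)$ by a multiple of $\|\hat z\|_{L^1(W)}$. By (5.8) and Rellich's theorem, the set

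$$
\{\hat z\mid (z,h)\in\mathcal C,\ \ell_1(z,h)\le1\}
$$

is totally bounded in $L^1(\operatorname{supp}\phi)$. For two of its elements, Lemma 3.5 with the weight $\|\tau\|_{L^\infty}\phi$ gives

$$
|\langle\hat\xi-\hat\xi',\psi_r\rangle|\le\|\tau\|_{L^\infty}\|\Delta\phi\|_{L^\infty}\|\hat z-\hat z'\|_{L^1(\operatorname{supp}\phi)} .
$$

Consequently there are finitely many such contact forces $\hat\xi_1,\dots,\hat\xi_N$ with the following property. For each $(z,h)\in\mathcal C$ with $\ell_1(z,h)\le1$, there is an index $j$ such that

$$
|\langle\hat\xi-\hat\xi_j,\psi_r\rangle|\le\varepsilon\qquad\text{for all admissible }r.\tag{5.9}
$$

Since $\phi\tau\pm\psi_r\ge0$, we also have $|\langle\hat\xi_j,\psi_r\rangle|\le-\langle\hat\xi_j,\phi\tau\rangle$.

*Step 6: An oscillating test function.* Points have capacity zero because $d\ge2$. Hence the measure $\pi:=\chi_F\tau\rho$, of total mass $c$, has no atoms. Repeated bisection yields Borel sets $E_n$ with $\pi(E_n\triangle E_{n'})=c/2$ for $n\ne n'$. Choose $r_n\in C_c^\infty(\Omega)$ with $0\le r_n\le1$ and $\|r_n-\chi_{E_n}\|_{L^1(\pi)}\le c/8$.

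The vectors $(\langle\hat\xi_j,\psi_{r_n}\rangle)_{j\le N}$ form a bounded sequence in $\mathbb R^N$. So there are $n\neq n'$ such that $r:=r_n-r_{n'}$ satisfies

$$
\max_j|\langle\hat\xi_j,\psi_r\rangle|\le\varepsilon,\qquad\int|r|\,d\pi\ge c/4 .
$$

Together with (5.8), (5.9) and homogeneity, the first inequality gives

$$
|\langle h+\Delta z,\psi_r\rangle|\le(\ell_\eta+2\varepsilon\ell_1)(z,h)\qquad\forall(z,h)\in\mathcal C.\tag{5.10}
$$

On the other hand, let $E_\pm:=F\cap\{\pm r>0\}$. By (5.6),

$$
\langle\xi_{E_+}-\xi_{E_-},\psi_r\rangle=\int|r|\,d\pi\ge c/4 .
$$

So $|\langle\xi_E,\psi_r\rangle|\ge c/8$ for $E=E_+$ or $E=E_-$. For a suitable choice of the sign, (5.7) shows that the functional

$$
(z,h)\mapsto(\ell_\eta+2\varepsilon\ell_1)(z,h)\pm\langle h+\Delta z,\psi_r\rangle
$$

is negative at $(z_E,h_0)\in\mathcal D$. By (5.10), it is non-negative on $\mathcal C$. ∎

The hypothesis of Theorem 5.7 can occur with bounded data. Take $\Omega=(-1,1)^d$, $u_a=-1$, $u_b=1$, and

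$$
\bar u=\operatorname{sgn}x_1,\qquad\bar y=x_1^2\prod_{i=1}^d(1-x_i^2),\qquad f=-\Delta\bar y-\bar u .
$$

Then $\bar\lambda=0$, $\Omega_f=\emptyset$ and $\mathcal B_1=\{x_1=0\}$.

The same example shows that the restriction $d\ge2$ is needed. For $d=1$, the set $\mathcal B=\mathcal B_1$ is a single point and has positive capacity. At a B-stationary point, the function $e=p_1-p_2$ from Lemma 5.3 then has only one sign. If $e\le0$, then $p_1$ is a strong multiplier. If $e\ge0$, then $\Pi(p_1^+)\le e\le\mu_1$ on $\Omega_-$. In both cases $\bar u$ is O-stationary.

### 5.4 Additional integral constraints

The fact that points have capacity zero also has a positive consequence. Let $c_1,\dots,c_N\in L^2(\Omega)$ and $b_1,\dots,b_N\in\mathbb R$, and consider

$$
U:=\{u\in U_{\rm ad}\mid(c_j,u)\le b_j,\ j=1,\dots,N\}.
$$

We assume that $\bar u\in U$ and that some $u_0\in U_{\rm ad}$ satisfies all $N$ inequalities strictly. Inactive inequalities can be discarded, so let all of them be active at $\bar u$. The sets in (5.2) still refer to the bounds $u_a,u_b$. For $\kappa\in\mathbb R^N$, put $q_\kappa:=q+\sum_j\kappa_jc_j$.

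**Theorem 5.8.** Let $d\ge2$, let Assumption 3.2 hold, and suppose that $\operatorname{cap}(\mathcal B_0\cap\operatorname{f-supp}(\mathcal I_-))=0$. Then $\bar u$ is B-stationary with respect to $U$ if and only if, for some $\kappa\ge0$, it is O-stationary with $q_\kappa$ in place of $q$.

*Proof.* Sufficiency follows from Theorem 5.2. For necessity, let $X$ be the set of all $(p,\kappa)$ such that $\kappa\ge0$, $\|p\|\le\|g\|$, and $p$ is a weak multiplier for $(g,q_\kappa)$. This set is closed and convex. Testing $\mu=p-q_\kappa\in\mathcal N$ with $u_0-\bar u$ shows that it is bounded.

The Slater condition gives $\mathcal N_U(\bar u)=\mathcal N+\{\sum_j\kappa_jc_j\mid\kappa\ge0\}$. So Lemma 4.1 provides an element of $X$ for every Borel set $F\subset\mathcal B$.

For two elements of $X$, the difference $e=p-p'$ satisfies $e=\Pi e$, and $e=\sum_j(\kappa_j-\kappa_j')c_j$ on $\Omega_f$. By (5.3) and linearity, there is an affine map $\kappa\mapsto P_\kappa\in H_0^1(\Omega)$ with $p=P_\kappa$ q.e. on $\mathcal R$ for all $(p,\kappa)\in X$. We also have $p\ge q_\kappa$ a.e. on $\Omega_-$.

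Call $\kappa\in\mathbb R^N$ *good* if $P_\kappa\le0$ q.e. on $\mathcal B\cap\mathcal R$ and $q_\kappa\le0$ a.e. on $\mathcal B\cap\Omega_-$. The good parameters form a closed set. Every other parameter has a neighborhood $Y$ and a Borel set $F$ with one of the following properties:

- $F\subset\mathcal B\cap\mathcal R$ has positive capacity, and $P_{\kappa'}>0$ on $F$ for all $\kappa'\in Y$;
- $F\subset\mathcal B\cap\Omega_-$ has positive measure, and $q_{\kappa'}>0$ on $F$ for all $\kappa'\in Y$.

To find $F$, restrict to a set on which the violation is bounded away from zero and the coefficients of the affine map are bounded.

Countably many neighborhoods $Y_i$, with sets $F_i$, cover the parameters that are not good. Fix $n$. Since $d\ge2$, we may intersect $F_i$ with a small ball so that it keeps its property and has capacity at most $2^{-i}/n$. The union $F^n$ of these sets has capacity at most $1/n$.

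Let $(p_n,\kappa_n)\in X$ be given by Lemma 4.1 for $F^n$. Since $p_n\le0$ q.e. on $F^n$, the parameter $\kappa_n$ is good. A subsequence converges weakly to some $(p,\kappa)\in X$, and $\kappa$ is good.

Choose $\phi_n\in H_0^1(\Omega)$ with $0\le\phi_n\le1$, $\phi_n=1$ q.e. on $F^n$, and $\|\phi_n\|\to0$. For bounded $v\in\mathcal K$, the functions $(1-\phi_n)v\in\mathcal K_{F^n}$ converge strongly to $v$. Hence $\langle\nu,v\rangle\le0$, and truncation gives $\nu\in\mathcal K^\circ$.

On $\mathcal B\cap\Omega_-$ we have $\mu=p-q_\kappa\ge p$ and $\mu\ge0$, while $p=0$ on $\mathcal A_s$. So $\mu\ge\Pi(p^+)$ on $\mathcal A\cap\Omega_-$. By the capacity hypothesis, $p^+=0$ q.e. on $\mathcal A\cap\operatorname{f-supp}(\mathcal I_-)$. Lemma 3.3 gives $\Pi(p^+)=0$ on $\mathcal I_-$, which proves (5.1). ∎

Theorem 5.8 is false for $d=1$. Take $\Omega=(-1,1)$, $U_{\rm ad}=L^2(\Omega)$, $\bar u=0$, $\bar y=x^2(1-x^2)$ and $f=-\bar y''$. Let $J=-y(0)$, and impose $(c_1,u)\le0$ with $c_1=1-|x|$.

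Since $(c_1,h)=2(L_\Omega h)(0)$, every feasible direction satisfies $(S'h)(0)=0$. So $\bar u$ is B-stationary. An O-multiplier would have $\mu=0$ and $p=\kappa c_1$, and (5.1) forces $\kappa=0$. But then $\nu$ is the Dirac measure at $0$, which does not lie in $\mathcal K^\circ$.

### 5.5 Comparison

We finish by placing O-stationarity among the systems of [Harder, G. Wachsmuth, 2017]. There, a weak multiplier is M-stationary if $\nu\in\hat{\mathcal K}^\circ$ and $-p\in\hat{\mathcal K}$, where

$$
\hat{\mathcal K}=\{v\in V\mid v\ge0\text{ q.e. on }\hat{\mathcal B},\ v=0\text{ q.e. on }\hat{\mathcal A}_s\}
$$

for some disjoint sets $\hat{\mathcal B},\hat{\mathcal A}_s\subset\mathcal B$.

**Theorem 5.9.** Every O-stationary point is M-stationary, with $\hat{\mathcal A}_s=\emptyset$. Assumption 3.2 is not required.

*Proof.* Let $p$ be an O-multiplier. Put $e:=\Pi(p^+)$, $s:=S'(\nu-\Delta e)$ and $\hat p:=p-e+s$. By (2.1), $\hat\nu=\nu+\Delta(s-e)\in\mathcal K^\circ$ and $\langle\hat\nu,s\rangle=0$. As in the proof of Theorem 5.4, $s=\Pi s\ge0$.

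Both $w:=(s-e)^+$ and $s-w$ lie in $\mathcal K$, so $\langle\hat\nu,w\rangle=0$. Thus $\|w\|^2=\langle\nu-\hat\nu,w\rangle\le0$, that is, $s\le e$. It follows that $\hat\mu=\mu-e+s\in\mathcal N$.

Let $\hat{\mathcal B}:=\mathcal B\cap\{s=0\}$ and $\hat{\mathcal A}_s:=\emptyset$. On $\hat{\mathcal B}$ we have $\hat p=p-p^+\le0$, so $-\hat p\in\hat{\mathcal K}$.

If $|v|\le C(\bar y+s)$, then $Cs\pm v\in\mathcal K$, and hence $\langle\hat\nu,v\rangle=0$. Such functions are dense in $H_0^1(\{\bar y+s>0\})$ by [Harder, G. Wachsmuth, 2017, (5.2)], applied to $\bar y+s$. For $v\in\hat{\mathcal K}$, the function $v^-$ belongs to this space, and $v^+\in\mathcal K$. Therefore $\langle\hat\nu,v\rangle\le0$. ∎

Call a system *exact at $\bar u$* if, for every objective, it holds at $\bar u$ precisely when $\bar u$ is B-stationary.

**Theorem 5.10.** Let Assumption 3.2 hold.

(a) Strong stationarity is exact at $\bar u$ if and only if $\operatorname{cap}(\mathcal B_0)=0$.

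(b) If $d\ge2$, O-stationarity is exact at $\bar u$ if and only if $\operatorname{cap}(\mathcal B_1)=0$.

*Proof.* Part (b) combines Theorems 5.4 and 5.7.

If $\operatorname{cap}(\mathcal B_0)=0$, the multiplier $p_1$ of Lemma 5.3 is strong. Together with Theorem 5.2, this proves exactness.

Now let $\operatorname{cap}(\mathcal B_0)>0$. Choose $v\ge0$ with $\{v>0\}=\Omega\setminus(\mathcal A_s\cup\mathcal R)$, and put $e:=\Pi v$. Then $e\in V$, $e\ge0$, and $e>0$ q.e. on $\mathcal B_0$. By (C4) and Lemma 3.3, $e=0$ a.e. on $\Omega_f$.

Take $g:=\Delta e$ and $q:=(1-\chi_{\Omega_-})e$. Then $p=e$ is an O-multiplier with $\nu=0$ and $\mu=\chi_{\Omega_-}e$. So $\bar u$ is B-stationary for this objective.

A strong multiplier $p'$ would satisfy $\Delta(p'-e)\in\mathcal K^\circ$. Testing with $(e-p')^+\in\mathcal K$ gives $p'\ge e$. This contradicts $p'\le0$ q.e. on $\mathcal B_0$. ∎

For a simple case in which only O-stationarity is exact, take $f=0$, $u_a=-\infty$, $u_b=0$ and $\bar u=0$. Then $\mathcal B_0=\Omega$ and $\mathcal B_1=\emptyset$. For $J=-\int_\Omega y\,dx+\frac12\|u\|_{L^2}^2$, the minimizer $\bar u$ has the O-multiplier $p=\mu=L_\Omega1>0$, but no strong multiplier.

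## 6 Conclusion

At points with an open inactive set and for $d\ge2$, two capacities decide which system captures all first-order information in (1.1). If $\operatorname{cap}(\mathcal B_0)=0$, strong stationarity does. If $\operatorname{cap}(\mathcal B_1)=0<\operatorname{cap}(\mathcal B_0)$, ordered stationarity does and strong stationarity does not. If $\operatorname{cap}(\mathcal B_1)>0$, neither does, and we offer no replacement for general objectives in that case.

We leave the following questions open.

- What remains true if $\mathcal I$ is only quasi-open? Our necessity proofs use unique continuation in $\mathcal I$.
- Can the hypothesis $u_b\ge0$ be removed from Theorem 5.6? The objective constructed in Theorem 5.7 is not of the form considered there.
- Is there an analogue of (1.3) for bilateral obstacle problems?
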